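# Arithmetic Barriers to Optimality in Distributed RTO-DERP Coordination

Claude

*Autonomous unpublished manuscript*

**Abstract.** Aggregators of distributed energy resources can split a regulation request with the "gradient descent + dynamic average consensus" algorithm of Srivastava, Chang and Cortés. We ask which allocation its Euler implementation computes, for smooth strongly convex costs, inactive local limits, and step sizes that are small relative to the fixed gains. The continuous-time algorithm is at rest at a continuum of suboptimal allocations. Its discretization lowers the cost by chattering, but the chattering can lock into periodic patterns that stop the descent. Our main result is that this obstruction is unavoidable. On every strongly connected, weight-balanced network, each sufficiently good rational approximation of the ratio of the optimal price to the penalty parameter is a barrier that the aggregators cannot all cross. Hence, for almost every penalty, iterates started at rest at distance $\varepsilon$ from the optimizer never come closer than $\varepsilon^{1+o(1)}$. For two aggregators started at rest and a large generic penalty, a finite ratio of marginal costs above $2$ ends, up to an arbitrarily small error, between $1.61$ and $2$. For all but countably many penalties, we also determine the exact set of long-run allocations in the small-step limit.

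## I. Introduction

When distributed energy resource providers (DERPs), or aggregators, supply frequency regulation, the request of the Regional Transmission Organization (RTO) must be divided among them every few seconds. Srivastava, Chang and Cortés [1] propose an economical way to do this. Each aggregator estimates the total shortfall by dynamic average consensus [2]. It then descends its own cost, and receives a constant push whenever its estimate is positive. The algorithm is analyzed in continuous time and implemented by Euler's method, and the removal of chattering is listed as future work. This paper asks what the chattering does. We find that it is responsible both for the progress of the algorithm and for where the progress ends.

*Literature Review:* Filippov solutions [3] need not determine the motion on an intersection of switching surfaces. The work [4] studies the motion selected by hysteresis, and [5] shows that hysteresis, delay and discretization produce erratic sliding velocities. In our setting the sliding velocity is zero, and all the motion is of second order in the step size. Oscillations of subgradient sequences are studied in [6], and the implicit regularization of normalized gradient descent in [7]. For a different signum-based allocation algorithm, [8] obtains a residual of the order of the step size. The error found here does not vanish with the step size.

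Each aggregator turns out to behave as a sigma-delta modulator. The description of such a modulator by a circle rotation is classical [9], as is its locking at rational inputs under leakage [10]. In generic smooth two-frequency systems, capture into resonance affects a set of initial conditions whose measure vanishes with the small parameter [11]. Our barriers act on every trajectory that starts at rest on their far side, in networks of any size. The proofs borrow the pull-in mechanism of phase-locked loops [12], and the use of Lyapunov functions whose critical values have empty interior [13].

*Statement of Contributions:* We work with smooth strongly convex costs, without local limits, and in the small-step limit. We start by showing that the convergence claim of [1, Theorem V.2] does not hold. Our first contribution is the exact set of long-run allocations of the Euler scheme for all but countably many penalties. This set contains the optimizer, so it does not settle whether the optimizer is found. Our second and main contribution is a barrier theorem. It implies that, for almost every penalty, the optimizer cannot be approached from any other allocation at which the algorithm starts at rest. Our third contribution is an explicit barrier condition for two aggregators, which yields a loss that persists as the penalty grows.

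## II. Preliminaries

This section fixes notation and collects the facts we use.

*Notation:* We write $\mathbf 1$ for the vector of ones, $e_1$ for the first unit vector, and $x^+$ for the next iterate of $x$. Fractions $p/q$ are in lowest terms, with $0=0/1$ and $1=1/1$. The *sawtooth* is $S(\phi)=\phi-\lfloor\phi\rfloor-\frac12$ for $\phi\notin\mathbb Z$.

*Graph Theory:* The aggregators communicate over a strongly connected, weight-balanced digraph with $N\ge2$ vertices, adjacency matrix $A$, out-degrees $d_i$ and Laplacian $L$. Thus $\mathbf 1^\top L=0$ and $s^\top Ls=\frac12\sum_{i,j}A_{ij}(s_i-s_j)^2$. For a nonempty proper set $J$ of vertices, the total edge weights entering and leaving $J$ have the same positive value $A_J$, and the principal submatrix $-L_{JJ}$ is Hurwitz.

*Continued Fractions:* Let $\alpha\in(0,1)$ be irrational, with partial quotients $c_n$, convergents $p_n/q_n$ and errors $\rho_n=|\alpha-p_n/q_n|$. Then $\rho_n<1/(c_{n+1}q_n^2)$. For almost every $\alpha$, each positive integer occurs among the $c_n$ with a positive limiting frequency, and $\frac1n\log\rho_n$ converges to a negative constant [14, Chapter 3].

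## III. RTO-DERP Coordination with Relays

### A. Review of the Algorithm

The aggregators seek to minimize $f(x)=\sum_if_i(x_i)$ subject to $\mathbf 1^\top x=x_r$, where $x_r>0$. Throughout the paper we assume that
$$f_i\in C^2(\mathbb R),\qquad f_i'(0)=0,\qquad 0<m\le f_i''\le M .$$
As in the convergence proof of [1], we omit the local capacity and ramp limits. Their penalty terms vanish along any trajectory that stays strictly inside them.

Let $x^*$ be the optimizer and $\lambda^*=f_i'(x_i^*)$ the optimal price. For gains $\beta,\nu>0$ and a penalty $\mu>\lambda^*$, the algorithm is
$$
\begin{aligned}
\dot x&=-\nabla f(x)+\mu u,\\
\dot z&=-\nu z-\beta Lz-v+\nu(x_re_1-x)+\nabla f(x)-\mu u,\\
\dot v&=\nu\beta Lz,
\end{aligned}\tag{1}
$$
where $u_i=1$ if $z_i>0$ and $u_i=0$ otherwise. We always require $\mathbf 1^\top v(0)=0$.

Define the normalized marginal costs $g_i=f_i'/\mu$ and the sets
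$$\mathcal B=\{x: g_i(x_i)\in[0,1]\ \forall i\},\qquad \mathcal X=\{x\in\mathcal B:\mathbf 1^\top x=x_r\}.$$
A *balanced start* is an initial condition with $x(0)\in\mathcal X$, $z(0)=0$ and $v(0)=\nu(x_re_1-x(0))$. It satisfies the initialization hypotheses of [1, Theorem V.2]. The initialization recommended in [1, Remark 4] is the balanced start at $x_re_1$, provided $\mu\ge f_1'(x_r)$.

### B. Limitations of the Continuous-Time Analysis

All proofs are given in the Appendix.

**Proposition III.1** *(Balanced starts are at rest):* The only Filippov solution of (1) from a balanced start is the constant one.

Consequently, [1, Theorem V.2] fails however large $\mu$ is. Optimality requires $\nabla f(x)$ to lie on the segment from $0$ to $\mu\mathbf 1$, whereas $N$ separate relays can balance any gradient in the cube $[0,\mu]^N$.

### C. Problem Statement

From now on, a *trajectory* is a sequence generated by the forward Euler discretization of (1) with step $h$. All other parameters stay fixed as $h\to0$.

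**[P1]: Long-run allocations.** Determine where trajectories can end up.

**[P2]: Reachability of the optimizer.** Determine whether a trajectory from a suboptimal balanced start can approach $x^*$.

## IV. Long-Run Allocations

### A. Drift Generated by Chattering

Suppose $g_i(x_i)$ is close to $a\in(0,1)$. Then $y_i=z_i/(h\mu)$ approximately follows $y^+=y+a-u$, which is a rotation of the interval $[a-1,a]$. For irrational $a$, its mean is $a-\frac12$. The chattering of $z_i$ therefore reveals the marginal cost of aggregator $i$ to its neighbors. For rational $a$, the mean also depends on the phase. Accordingly, define
$$
\Pi(a)=\begin{cases}\{a\},&a\in(0,1)\text{ irrational},\\ [a-\frac1{2q},a+\frac1{2q}],&a=p/q\in(0,1),\end{cases}
$$
together with $\Pi(0)=(-\infty,\frac12]$ and $\Pi(1)=[\frac12,\infty)$.

**Proposition IV.1** *(Slow dynamics):* Consider trajectories from balanced starts with $h\to0$. Along a subsequence, $x(\lfloor\tau/h^2\rfloor)$ converges locally uniformly to a Lipschitz curve in $\mathcal X$. For some bounded measurable $\pi$ and almost every $\tau$, this curve satisfies
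$$
\frac{dx}{d\tau}=-\beta\mu L\pi,\qquad \pi_i\in\Pi(g_i(x_i)),\qquad \frac{d}{d\tau}f(x)=-\beta\mu^2\pi^\top L\pi .\tag{2}
$$

### B. The Set of Outcomes

Call $\mu$ *nonresonant* if no $x\in\mathcal X$ has all its values $g_i(x_i)$ rational. This excludes only countably many $\mu$, because $\sum_i(f_i')^{-1}(\mu r_i)$ is strictly increasing in $\mu$ for each nonzero rational $r\in[0,1]^N$.

For nonresonant $\mu$, let $\mathcal E$ be the set of $x\in\mathcal X$ such that all the irrational values $g_i(x_i)$ equal one number $\lambda$, and each rational value $g_i(x_i)=p_i/q_i$ satisfies
$$|\lambda-p_i/q_i|<1/(2q_i).\tag{3}$$
This set does not depend on the graph or on $\beta,\nu$.

**Theorem IV.2** *(Exact set of long-run allocations):* Let $\mu$ be nonresonant. Then $\mathcal E$ is compact and countably infinite. For every $\varepsilon>0$ and all sufficiently small $h$:

1. every trajectory is bounded, and all accumulation points of $x(k)$ lie within $\varepsilon$ of $\mathcal E$;
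2. for every $x^\circ\in\mathcal E$, some trajectory with $\mathbf 1^\top(x(0)+z(0))=x_r$ satisfies $\|x(k)-x^\circ\|\le\varepsilon$ for all $k$.

**Corollary IV.3** *(Cost of locking):* Let $\mu$ be nonresonant, and let $x\in\mathcal E$ have no zero component. Then any two marginal costs at $x$ differ by a factor less than $3$. For costs $f_i=\kappa_ix_i^2/2$, we have $f(x)\le\frac43f(x^*)$, and no smaller constant holds for all such problems.

*Remark 1 (Idle aggregators):* Zero components can be more expensive. If $\mu>2f_1'(x_r)$ is nonresonant, then $x_re_1\in\mathcal E$. For identical quadratic costs, this allocation costs $Nf(x^*)$. •

## V. Barriers to Optimality

One solution of (2) is the Laplacian-gradient flow $dx/d\tau=-\beta L\nabla f(x)$, which converges to $x^*$ [15]. The results of Section IV are therefore compatible with almost all trajectories passing every suboptimal point of $\mathcal E$. We now show that this is not what happens.

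### A. General Networks

**Theorem V.1** *(Good rational approximations are barriers):* There is $\vartheta>0$, depending only on $m$, $M$, $\beta$ and the graph, with the following property. Let $r=p/q\in(0,1)$ satisfy
$$0<|\lambda^*/\mu-r|\le\vartheta/q^2 ,$$
and let $\varepsilon>0$. For all sufficiently small $h$, every trajectory from a balanced start satisfies:

1. if $r<\lambda^*/\mu$ and $\min_ig_i(x_i(0))\le r-\varepsilon$, then $\min_ig_i(x_i(k))\le r+\varepsilon$ for all $k$;
2. if $r>\lambda^*/\mu$ and $\max_ig_i(x_i(0))\ge r+\varepsilon$, then $\max_ig_i(x_i(k))\ge r-\varepsilon$ for all $k$.

The mechanism is as follows. An aggregator that has risen above the level $r$ by $Wh$ overstates its marginal cost by an amount of order $1/W$, so its neighbors take load back from it. Neighbors that have also just crossed can offset this effect. The proof finds a group of aggregators for which they cannot.

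**Corollary V.2** *(The optimizer is unreachable):* For almost every $\mu>\lambda^*$ there is a positive function $\delta$, with $\delta(\varepsilon)=\varepsilon^{1+o(1)}$ as $\varepsilon\to0$, such that the following holds. For every $\varepsilon>0$ and all sufficiently small $h$, every trajectory from a balanced start satisfies
$$\|x(0)-x^*\|\ge\varepsilon\quad\Longrightarrow\quad\inf_{k\ge0}\|x(k)-x^*\|\ge\delta(\varepsilon).$$

### B. Two Aggregators

The constant $\vartheta$ supplied by the proof is very small. For $N=2$ there is an explicit condition. It differs from (3) only by the factor $\tanh1\approx0.76$, whatever the costs and gains.

**Theorem V.3** *(Explicit barriers):* Let $N=2$, let $\mu$ be nonresonant, and let $\{i,j\}=\{1,2\}$. Suppose $x^\circ\in\mathcal X$ satisfies $g_i(x_i^\circ)=p/q\in(0,1)$ and
$$|g_j(x_j^\circ)-p/q|<\frac{\tanh1}{2q}.$$
Let $\sigma$ be the sign of $x_i^*-x_i^\circ$. For every $\varepsilon>0$ and all sufficiently small $h$, every trajectory from a balanced start with $\sigma(x_i(0)-x_i^\circ)\le-\varepsilon$ satisfies $\sigma(x_i(k)-x_i^\circ)\le\varepsilon$ for all $k$.

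**Corollary V.4** *(Large penalties do not help):* Let $N=2$, and set
$$\varrho(x)=\frac{f_1'(x_1)}{f_2'(x_2)},\qquad\varrho_*=\frac{2}{2-\tanh1}=1.614\ldots$$
Fix $\varepsilon>0$ and an allocation $x(0)$ with positive components, $\mathbf 1^\top x(0)=x_r$ and $\varrho(x(0))\ge\varrho_*$. For every sufficiently large nonresonant $\mu$, and then every sufficiently small $h$, the trajectory from the balanced start at $x(0)$ satisfies
$$\varrho(x(k))\ge\varrho_*-\varepsilon\ \text{ for all }k,\qquad \varrho(x(k))\le2+\varepsilon\ \text{ for all large }k .$$

For identical quadratic costs, these two bounds correspond to losses of about $5.5\%$ and $11.1\%$.

*Remark 2 (Scope):* The simulations in [1] use $h\beta=h\nu=0.4$ and include local limits. Our results concern $h\to0$ and make no prediction for those values. •

## VI. Example

Take $N=2$, $f_i=x_i^2/2$, $\mu=1$ and $x_r=\sqrt2-1$, so that $x_i^*=0.2071\ldots$. The penalty is nonresonant, and (3) reads $|p/q-x_i^*|<1/(4q)$. A point of $\mathcal E$ with $x_1\ge\frac14$ must therefore have $q\le5$. Checking these denominators leaves only $(x_r,0)$ and $x^\circ=(\frac14,\sqrt2-\frac54)$.

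The point $x^\circ$ is a barrier, because $4|x_2^\circ-\frac14|=0.343\ldots$ is less than $\frac12\tanh1=0.380\ldots$. From a balanced start with $\frac14<x_1(0)<x_r$, the point $(x_r,0)$ is excluded by its higher cost (Lemma A.3). Theorems IV.2 and V.3 then give, for every such start and all gains,
$$\lim_{h\to0}\ \limsup_{k\to\infty}\big|x_1(k)-\tfrac14\big|=0 .$$

## VII. Conclusions

We have determined the small-step behavior of the Euler implementation of (1) for smooth strongly convex costs without local limits. Chattering transmits marginal costs and produces a descent that the continuous-time dynamics lacks. It also creates barriers at rational values of the normalized marginal costs. For almost every penalty, these barriers separate the optimizer from every other balanced start. It remains open to treat active limits and fixed $h\beta$, and to extend the penalty-independent loss of Corollary V.4 to more than two aggregators.

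## Appendix

Dividing $x,z,v,x_r$ by $\mu$ and replacing $f_i$ by $f_i(\mu\,\cdot)/\mu^2$, we may take $\mu=1$. This does not change $m$, $M$ or the gains. As in [1], let $\eta=\nu(z+x-x_re_1)+v$. With $y=z/h$ and $\pi=y+\frac12\mathbf 1$, trajectories satisfy
$$
x^+=x+h(u-g(x)),\quad y^+=y+g(x)-u-h\beta Ly-\eta,\quad \eta^+=(1-h\nu)\eta,\tag{4}
$$
and $\mathbf 1^\top(x+hy)-x_r=\mathbf 1^\top\eta/\nu$.

We allow either value $u_i\in\{0,1\}$ when $y_i=0$. Then (4) is invariant under the *reflection*
$$(x,y,\eta,u,x_r)\mapsto(-x,-y,-\eta,\mathbf 1-u,-x_r),\qquad g_i\mapsto1-g_i(-\,\cdot).$$
The arguments in which we invoke reflection use the assumptions $f_i'(0)=0$ and $x_r>0$ only through $0<\lambda^*<1$, which it preserves.

### Proof of Proposition III.1

A Filippov solution has $u\in[0,1]^N$ and $\dot\eta=-\nu\eta$, so $\eta\equiv0$. Since $\dot x_i=u_i-g_i(x_i)$, the set $\mathcal B$ is invariant. If $z_i=\max_jz_j>0$, then
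$$\dot z_i=-\beta(Lz)_i+g_i(x_i)-1\le0.$$
Hence $\max\{0,z_1,\dots,z_N\}$ is nonincreasing, and $z\le0$. By reflection, $z\equiv0$. Then $\dot x=-\dot z-\beta Lz=0$ and $\dot v=0$. Conversely, the constant is a solution, with $u=g(x(0))$. ∎

### Auxiliary Results

Call a trajectory *settled* if $\|y\|_\infty\le3$, $\|\eta\|\le h^2$ and $\operatorname{dist}(x,\mathcal B)\le h$ at all steps.

**Lemma A.1** *(Settling):* For small $h$, the conditions $x\in\mathcal B$, $\eta=0$, $\|y\|_\infty\le2$ are jointly invariant. Moreover, every trajectory is settled after finitely many steps.

*Proof.* Take $hM\le1$, $h\nu\le1$ and $h\beta d_i\le\frac12$ for all $i$. For either value of $u_i$, the update of $x_i$ is a nondecreasing contraction that maps $g_i^{-1}([0,1])$ into itself. So $\mathcal B$ is invariant and $\operatorname{dist}(x,\mathcal B)$ decays geometrically, as does $\eta$.

Suppose $x\in\mathcal B$, $\eta=0$ and $y\le Y\mathbf 1$, with $Y\ge2$. Since $I-h\beta L$ is a stochastic matrix,
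$$y_i^+\le Y+g_i(x_i)-1\ \text{ if }y_i>0,\qquad y_i^+\le Y/2+1\ \text{ if }y_i\le0.\tag{5}$$
Together with reflection, this proves the first claim. On a general trajectory, (5) holds up to summable errors, so $y$ is bounded.

Suppose $Y=\limsup_k\max_iy_i(k)>2$. A limit of time shifts gives a solution of (4) for $k\le0$ with $x\in\mathcal B$, $\eta=0$, $y\le Y\mathbf 1$, and $y_i(0)=Y$ for some $i$. By (5), $y_i(k)=Y$ forces two things at step $k-1$: $g_i(x_i)=1$, and $y_j=Y$ for $j=i$ and all out-neighbors $j$ of $i$. By strong connectivity, some step has $y=Y\mathbf 1$ and $g(x)=\mathbf 1$. At that step $\mathbf 1^\top(x+hy)>\mathbf 1^\top x^*=x_r$, a contradiction. The lower bound follows by reflection. ∎

**Lemma A.2** *(Mean of the chattering):* Fix $a\in[0,1]$ and $\varepsilon>0$. There are $n\ge1$ and $\delta>0$ with the following property. Let $y(0),\dots,y(n-1)\in[-3,3]$ satisfy $|y^+-(y+a-u)|\le\delta$, where $u$ is the relay output for $y$. Then:

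1. the mean of $y+\frac12$ is within $\varepsilon$ of $\Pi(a)$;
2. if $a=p/q\in(0,1)$ and $\operatorname{dist}(qy(0),\mathbb Z)\ge\varepsilon$, the mean of $q(y+\frac12-a)$ is within $\varepsilon$ of $S(qy(0))$.

*Proof.* First let $\delta=0$. For $a=0$, the sequence is nonpositive after three steps. For $a=1$, it is nonnegative after three steps. For $0<a<1$, it enters $[a-1,a]$ within a number of steps depending only on $a$, and stays there. Also, $y(k)\equiv y(0)+ka\pmod 1$.

If $a$ is irrational, equidistribution shows that the mean of $y$ tends to $a-\frac12$, uniformly in $y(0)$. If $a=p/q$, any $q$ consecutive values in $[a-1,a]$ form a set
$$\{a-1+(t+j)/q:\ 0\le j<q\},\qquad t\in[0,1],\quad t\equiv qy(0)\ (\mathrm{mod}\ 1).$$
On this set, $q(y+\frac12-a)$ has mean $t-\frac12$.

Thus both claims hold with error $\varepsilon/2$ for some $n$. Fix this $n$. Every limit of perturbed sequences as $\delta\to0$ is an unperturbed sequence, so compactness gives the result. ∎

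### Proof of Proposition IV.1

We prove the statement for all settled trajectories. By Lemma A.1, these include the trajectories from balanced starts. We have
$$(x+hy)^+=(x+hy)-h^2\beta L\pi-h\eta,$$
with $\pi$ bounded and $h\eta=O(h^3)$. The Arzelà–Ascoli theorem and weak-* compactness give limits $x(\tau)\in\mathcal X$ and $\pi(\tau)$ with $x'=-\beta L\pi$.

Let $\tau_0$ be a Lebesgue point of $\pi$, and let $a=g_i(x_i(\tau_0))$. Given $\varepsilon>0$, Lemma A.2 applies to $y_i$ on consecutive blocks of steps, throughout a short interval around $\tau_0$ and for small $h$. Since $\Pi(a)$ is convex and closed, $\pi_i(\tau_0)\in\Pi(a)$.

The times at which $g_i(x_i)$ is rational form countably many level sets of $x_i$, so $x_i'=0$ at almost all of them. At almost all other times, $\pi_i=g_i(x_i)$. Hence $\nabla f(x)^\top x'=\pi^\top x'=-\beta\pi^\top L\pi$ almost everywhere. ∎

### Proof of Theorem IV.2

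By nonresonance, $\mathcal E=\{x\in\mathcal X:\bigcap_i\Pi(g_i(x_i))\ne\emptyset\}$, and the common point lies in $[0,1]$. The map $\Pi$ has closed graph, so $\mathcal E$ is compact.

The rational values $g_i(x_i)$ determine $\lambda$ through $\mathbf 1^\top x=x_r$, so $\mathcal E$ is countable. To see that it is infinite, set $g_1(x_1)$ equal to a convergent $p/q$ of the irrational number $\lambda^*$, and let the other aggregators share the remainder at a common marginal cost $\lambda$. Then $|\lambda-p/q|=O(q^{-2})$, so (3) holds for large $q$.

**Lemma A.3** *(Descent):* Let $\mu$ be nonresonant and $n_h=\lfloor h^{-2}\rfloor$. For every $\varepsilon>0$ there is $\varepsilon'>0$ such that, for small $h$, every settled trajectory satisfies:

(a) $f(x(k))\le f(x(0))+\varepsilon$ for all $k$;

(b) if $\operatorname{dist}(x(0),\mathcal E)\ge\varepsilon$, then $f(x(n_h))\le f(x(0))-\varepsilon'$.

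*Proof.* Along a solution of (2), $f$ is nonincreasing. If $f$ is constant on $[0,1]$, then $\pi$ is a multiple of $\mathbf 1$ almost everywhere there, so the solution is constant and lies in $\mathcal E$. Arguing by contradiction with Proposition IV.1 gives (b), and also gives (a) for $k\le n_h$.

To prove (a) for all $k$, it suffices to consider sequences with $h\to0$ and $x(0)\to x^\circ$. Since $f(\mathcal E)$ is compact and countable, there are $c$ and $\rho>0$ with
$$[c-2\rho,c+2\rho]\subset\big(f(x^\circ),f(x^\circ)+\varepsilon/2\big)\setminus f(\mathcal E).$$
Let $h$ be small. If $f(x(k))\le c-\rho$, the finite-time bound gives $f(x(k+n_h))\le c$. If $c-\rho\le f(x(k))\le c$, then $x(k)$ is bounded away from $\mathcal E$, and (b) gives the same conclusion. Thus $f\le c$ at all multiples of $n_h$, and $f\le c+\rho$ in between. ∎

*Part 1.* By Lemma A.1, the trajectory is bounded and we may assume it is settled. Suppose an accumulation point $\hat x$ is farther than $\varepsilon$ from $\mathcal E$. After a close visit to $\hat x$, the cost drops by $\varepsilon'$, by (b). For small $h$, it never recovers more than $\varepsilon'/2$, by (a). This contradicts the recurrence of $\hat x$.

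*Part 2.* By compactness of $\mathcal E$, it suffices to treat one point $x^\circ$. Let $a_i=g_i(x_i^\circ)$, and let $R$ be the set of indices with $a_i=p_i/q_i$ rational. The remaining indices, of which there is at least one, have $a_j=\lambda$.

For $i\in R$, let $\hat y_i$ be the solution of $\hat y^+=\hat y+a_i-\hat u$ starting at $a_i-1/(2q_i)$. It has period $q_i$ and mean $a_i-\frac12$, and $|\hat y_i|\ge1/(2q_i)$. Define
$$\tilde y_i=\hat y_i+\tfrac12-a_i\quad(i\in R),\qquad \tilde y_j=y_j+\tfrac12-\lambda\quad(j\notin R),$$
$$\xi_i=(x_i-x_i^\circ)/h+\tilde y_i,\qquad \chi_i=y_i-\hat y_i-(\lambda-a_i)\qquad(i\in R).$$
Then $\pi-\lambda\mathbf 1=\tilde y+(\chi,0)$.

Put $\zeta=(\xi,\chi)$ and $\rho=\min_{i\in R}\big(\frac1{2q_i}-|\lambda-a_i|\big)>0$. (If $R$ is empty, the conditions on $\zeta$ below are vacuous.) While $\|\zeta\|_\infty<\rho$, we have $u_i=\hat u_i$ for $i\in R$. Therefore
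$$\xi_i^+=\xi_i-(g_i(x_i)-a_i),\qquad\chi_i^+=\chi_i+(g_i(x_i)-a_i)-h\beta(L\pi)_i .$$
With $K=\operatorname{diag}(f_i''(x_i^\circ))_{i\in R}$ and a fixed matrix $G$, this reads
$$\zeta^+=(I+hH)\zeta+hG\tilde y+o(h),\qquad H=\begin{bmatrix}-K&0\\K&-\beta L_{RR}\end{bmatrix}.$$

The matrix $H$ is Hurwitz, so $\|(I+hH)^k\|\le Ce^{-chk}$ for some $C,c>0$ and all small $h$. Suppose $\zeta(0)=0$, and $\tilde y$ has mean at most $\varepsilon_1$ in norm on each complete block of $n$ steps before step $k$. Summing the variation-of-constants formula block by block gives
$$\|\zeta(k)\|_\infty\le C(\varepsilon_1+nh)+o(1),\tag{6}$$
uniformly in $k$, with $C$ independent of $\varepsilon_1$ and $n$. Choose $\varepsilon_1$ with $C\varepsilon_1<\rho/2$. Take the corresponding $n$ from Lemma A.2 with $a=\lambda$, and replace it by a multiple of itself that is divisible by all the $q_i$.

Initialize with $\zeta=0$ and $\eta=0$. For $j\notin R$, take $y_j=0$ and $x_j=x_j^\circ+O(h)$, so that $\mathbf 1^\top(x+z)=x_r$. Then $\mathbf 1^\top v=0$. Also $x\in\mathcal B$, because $\tilde y_i=0$ when $a_i\in\{0,1\}$. The trajectory is settled by Lemma A.1.

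Assume $\|\zeta\|_\infty<\rho$ at all steps before $k$. At these steps,
$$\nabla f(x^\circ)^\top(x-x^\circ)=\lambda\mathbf 1^\top(x-x^\circ)+\sum_{i\in R}(a_i-\lambda)(x_i-x_i^\circ)=O(h).$$
Lemma A.3(a) and strong convexity then give $x-x^\circ=o(1)$, uniformly in $k$. So Lemma A.2 bounds the block means of $\tilde y_j$ for $j\notin R$, while those of $\tilde y_i$ vanish for $i\in R$. By (6), $\|\zeta(k)\|_\infty<\rho$. By induction, $x-x^\circ=o(1)$ at all steps. ∎

### Proof of Corollary IV.3

Let $a_i=g_i(x_i)>0$. By (3), $|\lambda-a_i|<a_i/2$, so $2\lambda/3<a_i<2\lambda$.

For quadratic costs, $f(x)/f(x^*)=\langle a^2\rangle/\langle a\rangle^2$, where $\langle\cdot\rangle$ is the average with weights proportional to $1/\kappa_i$. With $b=2\lambda/3$, averaging $(a_i-b)(3b-a_i)\ge0$ gives the Kantorovich bound
$$\langle a^2\rangle\le4b\langle a\rangle-3b^2\le\tfrac43\langle a\rangle^2.$$

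For sharpness, take $N=3$ and $(1/\kappa_i)_i=(3,1,1/n)$. Let $a=(\frac1{3n-1},\frac1n,\lambda)$, with $\lambda\in(\frac1{2n},\frac3{6n-2})$ irrational. Then $x_r=\sum_ia_i/\kappa_i$ is irrational, so $\mu=1$ is nonresonant. Condition (3) holds, and the cost ratio tends to $4/3$ as $n\to\infty$. ∎

### Dynamics near a Rational Level

Fix $r=p/q\in(0,1)$. Let $x_i^r=g_i^{-1}(r)$ and $\kappa_i=f_i''(x_i^r)$, and define
$$s_i=q(\pi_i-r),\qquad W_i=q(x_i-x_i^r)/h+s_i .$$
By (4),
$$W^+=W-h\beta Ls-q\eta.\tag{7}$$
In particular, $W$ moves by $O(h)$ per step on settled trajectories.

**Lemma A.4** *(Inner limit):* Consider settled trajectories with $h\to0$, and steps $k_h$ with $hk_h\to\infty$. Use the time $t=h(k-k_h)$. Along a subsequence, $x(k_h)\to x^\infty\in\mathcal X$, and $s$ converges weak-* on bounded intervals. Each $W_i$ converges locally uniformly, either to $\pm\infty$ or to a Lipschitz function. With $a_i=g_i(x_i^\infty)$, the limits satisfy the following almost everywhere:

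1. $s_i\in q(\Pi(a_i)-r)$;
2. if $a_i=r$ and $W_i$ is infinite, then $s_i=0$;
3. if $W_i$ is finite, then $a_i=r$, and there is a Lipschitz function $\phi_i$ with
$$W_i'=-\beta(Ls)_i,\qquad\phi_i'=\kappa_i(W_i-s_i)+W_i',\qquad s_i=S(\phi_i)\ \text{ when }\phi_i\notin\mathbb Z.\tag{8}$$

*Proof.* The convergence statements and the equation for $W_i$ follow from (7). On bounded intervals of $t$, $W$ varies by $O(1)$, so $x$ varies by $O(h)$. Part 1 then follows from Lemma A.2.

Define $\phi_i(k)\equiv qy_i(k)\pmod 1$ by $\phi_i(k_h)\in[0,1)$ and
$$\phi_i^+-\phi_i=q(g_i(x_i)-r)+W_i^+-W_i .$$
This is consistent with (4) because $q(r-u_i)$ is an integer.

If $W_i$ has a finite limit, then $q(g_i(x_i)-r)=h\kappa_i(W_i-s_i)+o(h)$, which gives the equation for $\phi_i$. Near any time at which the limit $\phi_i$ is not an integer, Lemma A.2(2) gives $s_i=S(\phi_i)$. This proves part 3.

In the case of part 2, let $\alpha_h=q(g_i(x_i(k_h))-r)$. Then $\alpha_h\to0$ and $|\alpha_h|/h\to\infty$. The increments of $\phi_i$ equal $\alpha_h+O(h)=\alpha_h(1+o(1))$, uniformly on bounded intervals. On any fixed interval, $\phi_i$ therefore makes an unbounded number of turns, in vanishing and asymptotically equal steps. Hence it equidistributes modulo $1$, also when sampled every $n$ steps. Since $\int_0^1S=0$, Lemma A.2(2) shows that the mean of $s_i$ over the interval tends to zero. ∎

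### Proof of Theorem V.1

By reflection, assume $r<\lambda^*$. Set $T=24/m$ and $\omega=NM\vartheta/m$, and require $\omega\le\frac14$. Below, $C$ denotes constants that depend only on $m$, $M$, $\beta$ and the graph. We first choose a large constant $\theta$ depending on the same data, and then choose $\vartheta$.

Call a step *inside* if
$$\sum_{j\in J}W_j\ge\theta^{|J|}\quad\text{for every nonempty set }J\text{ of aggregators}.\tag{9}$$
Suppose the theorem fails along a sequence $h\to0$. Initially some $W_j\le-c/h$, for a fixed $c>0$. At a later step all $W_j\ge c/h$, and that step is inside. Let $k_h$ be the first inside step. By (7), $hk_h\to\infty$. Pass to the limit of Lemma A.4. Then (9) holds at $t=0$, and in particular $W_i(0)\in[\theta,\infty]$ for all $i$.

*Step 1: if $W_i$ is infinite, then $|s_i|\le\omega$.* We have $x^\infty\ge x^r$ and
$$\mathbf 1^\top(x^\infty-x^r)=\mathbf 1^\top(x^*-x^r)\le N(\lambda^*-r)/m.$$
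Hence $0\le a_i-r\le\omega/q^2$, and so $a_i\in(0,1)$. There are three cases.

- If $a_i=r$, then $s_i=0$ by Lemma A.4(2).
- If $a_i$ is irrational, then $|s_i|\le\omega/q$.
- If $a_i=p'/q'\ne r$, then $1/(qq')\le\omega/q^2$. Thus $|s_i|\le\omega/q+q/(2q')\le\omega$, since $q\ge2$.

Together with Lemma A.4(1), this also gives $|s_i|\le\frac12$ for every aggregator.

*Step 2: if $W_i$ is finite and $\theta$ is large, then*
$$\frac1{MW_i(0)}\le\int_{-T}^0s_i\,dt\le\frac C{W_i(0)}.\tag{10}$$
Write $w=W_i(0)\ge\theta$. By (8), $|W_i'|\le C$ and $|\phi_i'-\kappa_iw|\le C$ on $[-T,0]$. So $\phi_i$ is strictly increasing, and $s_i=S(\phi_i)$ almost everywhere.

Let $F$ be either $S$ or $S^2-\frac1{12}$. Both are periodic with mean zero, so $\int F(\phi_i)\phi_i'\,dt$ is bounded over every interval. Substituting $\phi_i'=\kappa_iw+O(1)$ gives, for every interval $I\subset[-T,0]$,
$$\Big|\int_Is_i\Big|\le\frac Cw,\qquad\Big|\int_I\big(s_i^2-\tfrac1{12}\big)\Big|\le\frac Cw.\tag{11}$$
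This proves the upper bound in (10).

From now on, integrals are over $[-T,0]$. A primitive of $S$ has oscillation $\frac18$, so $|\int s_i\phi_i'|\le\frac18$. Multiplying the equation for $\phi_i'$ in (8) by $s_i$ and integrating gives
$$\kappa_i\int s_iW_i\ \ge\ \kappa_i\int s_i^2+\beta\int s_i(Ls)_i-\tfrac18 .$$
We estimate the three integrals.

- By (11) and the choice of $T$, $\kappa_i\int s_i^2\ge2-C/\theta$.
- Every aggregator $j$ has $\int s_j^2\le T/12+C/\theta$, by (11) or by Step 1. Since $s_i(Ls)_i\ge\frac12\sum_jA_{ij}(s_i^2-s_j^2)$, we get $\int s_i(Ls)_i\ge-C/\theta$.
- Integration by parts and (11) give $|\int s_i(W_i-w)|\le C/\theta$.

Therefore $\kappa_iw\int s_i\ge\frac{15}8-C/\theta\ge1$, which proves (10).

*Step 3: some group is being pulled back.* The step $k_h-\lceil T/h\rceil$ is not inside. Along a further subsequence, the same set $J$ violates (9) at that step. Thus
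$$\sum_{j\in J}W_j(-T)\le\theta^{|J|}\le\sum_{j\in J}W_j(0).\tag{12}$$
All $W_j$ with $j\in J$ are therefore finite, and $\sum_{j\in J}W_j(0)\le\theta^{|J|}+C\le2\theta^{|J|}$. The set $J$ is proper, since otherwise $x^\infty=x^r$, whereas $\mathbf 1^\top x^r<x_r$. Applying (9) to $J\cup\{l\}$ gives $W_l(0)\ge\theta^{|J|+1}/2$ for each $l\notin J$.

Using weight balance, (10) and Step 1,
$$
\begin{aligned}
\sum_{j\in J}\big(W_j(0)-W_j(-T)\big)&=-\beta\sum_{j\in J,\ l\notin J}\Big(A_{lj}\int s_j-A_{jl}\int s_l\Big)\\
&\le-\beta A_J\Big(\frac1{2M\theta^{|J|}}-\max\Big\{\frac{2C}{\theta^{|J|+1}},\ \omega T\Big\}\Big).
\end{aligned}
$$
Choose $\theta>4MC$, and then $\vartheta$ so that $\omega T<1/(2M\theta^N)$. The right-hand side is negative, which contradicts (12). ∎

### Proof of Corollary V.2

The constant $\vartheta$ does not depend on $\mu$. For almost every $\mu$, the number $\alpha=\lambda^*/\mu$ has the generic properties listed in Section II. Fix such a $\mu$, normalize it to $1$, and fix an integer $\bar c\ge1/\vartheta$.

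Let $n_1<n_2<\cdots$ be the indices $n\ge2$ with $c_{n+1}=\bar c$. Theorem V.1 applies to each of the corresponding convergents. These indices have a positive density, so $n_{j+1}/n_j\to1$, and hence $\log\rho_{n_{j+1}}/\log\rho_{n_j}\to1$.

Given $\varepsilon$, let $n$ be the first of these indices with $5N\rho_n/m\le\varepsilon$. Then $\rho_n=\varepsilon^{1+o(1)}$. Suppose $r=p_n/q_n<\alpha$; the other case is symmetric.

If $x\in\mathcal X$ has $\min_ig_i(x_i)\ge r-\rho_n$, then the entries of $x-x^*$ are at least $-2\rho_n/m$ and sum to zero. Thus $\|x-x^*\|\le4N\rho_n/m<\varepsilon$. It follows that $\min_ig_i(x_i(0))<r-\rho_n$.

Theorem V.1, with tolerance $\rho_n/2$, gives $\min_ig_i(x_i(k))\le\alpha-\rho_n/2$ for all $k$. So we may take $\delta(\varepsilon)=\rho_n/(2M)$. ∎

### Proof of Theorem V.3

By reflection, assume $\sigma=1$. Let $r=p/q$, $\gamma=\beta A_{ij}$ and $\Lambda=q(g_j(x_j^\circ)-r)>0$. The hypothesis $\Lambda<\frac12\tanh1$ allows us to choose $\rho_0>0$ with
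$$\Lambda+e^{-2}\big(\Lambda+\tfrac12\big)+2\rho_0<\tfrac12.\tag{13}$$

Suppose the theorem fails along a sequence $h\to0$. Then $W_i$ travels from below $-c/h$ to above $c/h$, for a fixed $c>0$. Let $k_h$ be the last step of this passage at which $W_i\le\Lambda+\rho_0$. By (7), the passage contains at least a constant times $h^{-2}$ steps on each side of $k_h$.

Apply Lemma A.4. The limit $W_i$ is finite, so $x^\infty=x^\circ$. By nonresonance $a_j$ is irrational, so $s_j=\Lambda$. Dropping the index $i$, we obtain
$$W'=\gamma(\Lambda-s),\qquad\phi'=\kappa(W-s)+\gamma(\Lambda-s),\qquad W(t)\ge W(0)=\Lambda+\rho_0\quad(t\ge0).$$

Since $W\ge W(0)$, every interval $(0,t)$ contains a set of positive measure on which $s\le\Lambda$. On that set $\phi'>0$, whereas $\phi'=0$ almost everywhere on $\{\phi\in\mathbb Z\}$. We can therefore choose a small $t_1>0$ such that $\phi(t_1)\notin\mathbb Z$ and
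$$b:=\Lambda-S(\phi(t_1))\in[0,\Lambda+\tfrac12),\qquad\rho:=W(t_1)-\Lambda\in[\rho_0,2\rho_0].$$

Until $\phi$ next meets an integer, we have $s'=\phi'$ and the system is linear:
$$(W-s)'=-\kappa(W-s),\qquad(s-\Lambda)'=\kappa(W-s)-\gamma(s-\Lambda).$$
Its solution satisfies
$$s(t_1+t)-\Lambda=b\,\frac{\kappa e^{-\kappa t}-\gamma e^{-\gamma t}}{\gamma-\kappa}+\rho\int_0^t\kappa e^{-\kappa\tau-\gamma(t-\tau)}d\tau,$$
where the fraction is read as a limit if $\gamma=\kappa$.

By the mean value theorem applied to $\xi\mapsto\xi e^{-\xi}$, the fraction equals $(\xi-1)e^{-\xi}$ for some $\xi\ge0$. It therefore lies in $[-1,e^{-2}]$. The integral lies in $[0,1]$. By (13), $s$ stays in a compact subset of $(-\frac12,\frac12)$, so $\phi$ never meets an integer.

The linear system thus holds for all $t\ge t_1$, and $W\to\Lambda$. This contradicts $W\ge\Lambda+\rho_0$. ∎

### Proof of Corollary V.4

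We return to the original units, and assume $\varepsilon<\varrho_*-1$. The segment from $x(0)$ to $x^*$ contains an open subsegment on which $\varrho_*-\varepsilon<\varrho<\varrho_*$. On bounded sets, the numbers $\mu/q$ have spacing $O(1/\mu)$. For large $\mu$, the subsegment therefore contains a point $x^\circ$ with $g_1(x_1^\circ)=1/q$ and $q\ge2$. At this point,
$$q\,|g_2(x_2^\circ)-1/q|=1-1/\varrho(x^\circ)<\tfrac12\tanh1.$$
By Theorem V.3, $x_1(k)\ge x_1^\circ-o(1)$ uniformly in $k$. Since $\mathbf 1^\top x(k)=x_r+O(h)$, the lower bound follows.

By (3), every point of $\mathcal E$ other than $(x_r,0)$ has $\varrho<2$. The point $(x_r,0)$ costs strictly more than $x(0)$, so Lemma A.3(a) keeps the trajectory away from it. Theorem IV.2 now gives the upper bound. ∎

## References

[1] P. Srivastava, C.-Y. Chang, and J. Cortés, "Enabling DER participation in frequency regulation markets," arXiv:2011.04101, 2020. Statements are cited from this version.

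[2] S. S. Kia, J. Cortés, and S. Martínez, "Dynamic average consensus under limited control authority and privacy requirements," *Int. J. Robust Nonlinear Control*, vol. 25, 2015.

[3] J. Cortés, "Discontinuous dynamical systems," *IEEE Control Syst. Mag.*, vol. 28, 2008.

[4] J. C. Alexander and T. I. Seidman, "Sliding modes in intersecting switching surfaces, II: Hysteresis," *Houston J. Math.*, vol. 25, 1999.

[5] M. R. Jeffrey, G. Kafanas, and D. J. W. Simpson, "Jitter in dynamical systems with intersecting discontinuity surfaces," arXiv:1610.03976, 2016.

[6] J. Bolte, E. Pauwels, and R. Ríos-Zertuche, "Long term dynamics of the subgradient method for Lipschitz path differentiable functions," arXiv:2006.00098, 2020.

[7] C. Josz, "Implicit regularization of normalized gradient descent," arXiv:2602.08177, 2026.

[8] M. Doostmohammadian and S. Pequito, "Low-bit distributed constrained optimization with application to optimal scheduling and allocation," arXiv:2610.24431, 2026.

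[9] R. M. Gray, "Oversampled sigma-delta modulation," *IEEE Trans. Commun.*, vol. 35, 1987.

[10] O. Feely and L. O. Chua, "The effect of integrator leak in Σ-Δ modulation," *IEEE Trans. Circuits Syst.*, vol. 38, 1991.

[11] A. I. Neishtadt, "Averaging, passage through resonances, and capture into resonance in two-frequency systems," *Russian Math. Surveys*, vol. 69, 2014.

[12] A. J. Viterbi, *Principles of Coherent Communication*. McGraw-Hill, 1966.

[13] M. Benaïm, J. Hofbauer, and S. Sorin, "Stochastic approximations and differential inclusions," *SIAM J. Control Optim.*, vol. 44, 2005.

[14] M. Einsiedler and T. Ward, *Ergodic Theory with a View Towards Number Theory*. Springer, 2011.

[15] A. Cherukuri and J. Cortés, "Distributed generator coordination for initialization and anytime optimization in economic dispatch," *IEEE Trans. Control Netw. Syst.*, vol. 2, 2015.
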